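\documentclass[letterpaper]{amsart}
\usepackage{mathtools,array}
\newcommand{\OL}{\mathrm{OL}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Nash Equilibrium in an Advertising Oligopoly]{Nash Equilibrium in an Advertising Oligopoly with Sales Decay: A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fletcher and Howell build open-loop and closed-loop advertising strategies from a solution of a two-point boundary value problem and assert that they are Nash equilibria. For their nontargeted oligopoly, with a finite horizon and positive initial shares, we settle this assertion by differentiating a single product. The Nash inequalities hold whenever competitors' efforts are fixed as functions of time. They fail, for every solution and every firm, when competitors follow the proposed closed-loop rules. A one-sided version of those rules is a closed-loop equilibrium. For the targeted duopoly we give counterexamples to the stated theorem. We also prove its inequalities for fixed efforts and a corrected boundary value problem, assuming equal cancellation rates, a positive market potential, nonnegative efforts and one sign condition.
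\end{abstract}

\section{Introduction}

A firm that lowers its advertising saves money and loses customers. Whether the saving is worthwhile depends on what its competitors do next. They may keep to a budget drawn up in advance, or they may watch their own sales and adjust their spending. A plan that is optimal against the first kind of competitor need not be optimal against the second.

Dynamic models of this competition go back to Kimball \cite{Kimball} and to Vidale and Wolfe \cite{VW}; see \cite{Huang} for a survey and \cite{Dockner} for the underlying game theory. An \emph{open-loop} strategy is a function of time, while a \emph{closed-loop} strategy also depends on the current market shares. Starr and Ho \cite{SH} observed that the two lead to different optimality conditions, since in the closed-loop game a deviation changes the other players' actions. For the Lanchester duopoly, Markov perfect strategies are computed numerically in \cite{Jarrar}.

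Fruchter and Kalish \cite{FK} proposed closed-loop strategies obtained from the open-loop solution by replacing the planned market share with the observed one. Their verification adds a total derivative to the profit. Fruchter \cite{Fruchter} carried the construction to an oligopoly with an expanding market, and Wang and Wu \cite{WW} treated a duopoly with sales decay. Fletcher and Howell \cite{FH} combined these features in a \emph{nontargeted} oligopoly. They also introduced a \emph{targeted} model, in which uncommitted consumers and competitors' customers receive separate campaigns.

Our subject is the main equilibrium theorem of that paper, \cite[Theorem 2.3]{FH}. It cannot be proved in the usual closed-loop sense, because in that sense it is false (Theorem \ref{thm:false}). Its open-loop assertion is true, and so is its Nash inequality if the competitors' strategies are read as fixed functions of time. We prove both with no added hypotheses, and we modify the rules so that they also withstand reacting competitors (Theorem \ref{thm:main}).

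All of this follows from one identity, Lemma \ref{lem:id}. As in \cite{FK,FH}, we add a total derivative to the profit. The difference is that we differentiate a multiple of $\log(1-x_k)$, where \cite{FH} differentiates a multiple of the share $x_k$. The remainders then have evident signs, and the proof needs no Hamiltonian, maximum principle or sufficiency theorem. The convexity behind this choice is known. Colaneri et al.\ \cite{Colaneri} proved that the state of a positive bilinear system is convex in controls acting on the diagonal, and Rantzer and Bernhardsson \cite{RB} treat such systems in logarithmic variables. Their results give another route to the open-loop assertion. We do not use them, and the identity also measures the effect of competitors' reactions.

Section \ref{sec:t} applies the same identity to the companion result for the targeted duopoly, \cite[Theorem 3.2]{FH}. Table \ref{tab} lists the outcomes. Numbers cited from \cite{FH} refer to the arXiv version.

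\begin{table}[ht]
\caption{Status of the Nash Inequalities}\label{tab}
\small
\begin{tabular}{p{1.5in}p{1.7in}p{1.3in}}\hline\noalign{\smallskip}
Strategies & Efforts held fixed & Competitors react\\\hline\noalign{\smallskip}
Nontargeted, as in \cite{FH} & Always hold & Always fail\\[1ex]
Nontargeted, one-sided & Always hold & Always hold\\[1ex]
Targeted, as printed & Can fail & Can fail\\[1ex]
Targeted, corrected & Hold under the hypotheses of Theorem \ref{thm:t}; can fail with time-varying cancellation & Can fail\\\noalign{\smallskip}\hline
\end{tabular}
\end{table}

\section{The Nontargeted Advertising Model}\label{sec:n}

There are $n\ge2$ firms and a finite horizon $T>0$. Firm $k$ has market share $x_k$, advertising effort $u_k$, effectiveness ratio $\rho_k>0$, profit rate $Q_k>0$, and a bounded measurable cancellation rate $c_k(t)\ge0$. An effort is \emph{admissible} if it is nonnegative and square integrable. The shares satisfy
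\begin{equation}\label{eq:x}
\dot x_k=\underbrace{\rho_ku_k(1-x_k)}_{\text{customers won}}-\underbrace{x_k\Big(c_k+\sum_{j\ne k}\rho_ju_j\Big)}_{\text{customers lost}},\qquad x_k(0)=x_k^0,
\end{equation}
where, as in \cite{FH}, $x_k^0>0$ and $\sum_kx_k^0\le1$. With discount rate $r\ge0$, the profit of firm $k$ is
\[
\Pi_k=\int_0^T\big(Q_kx_k-u_k^2\big)e^{-rt}\,dt .
\]
Solutions are absolutely continuous, and differential equations hold almost everywhere.

\begin{remark}\label{rem:pos}
A solution of a scalar equation $\dot f=Mf+g$ with $g\ge0$ stays nonnegative, or positive, if it starts so. This follows from an integrating factor, whatever the sign of $M$. The market potential $\varepsilon=1-\sum_kx_k$ satisfies
\[
\dot\varepsilon=\sum_kc_kx_k-\varepsilon\sum_k\rho_ku_k .
\]
Hence, if $u_k\ge0$ for all $k$, or if $u_k(1-x_k)\ge0$ for all $k$, we obtain in turn $x_k>0$, $\varepsilon\ge0$ and $x_k<1$ on $[0,T]$.
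\end{remark}

\subsection{Nash Equilibrium}

The boundary value problem (2.11)--(2.12) of \cite{FH} can be written as follows. The shares $x_k^*$ solve \eqref{eq:x} with the efforts
\begin{equation}\label{eq:ol}
u_k^{\OL}=\tfrac12\rho_kQ_k\varphi_ke^{rt}(1-x_k^*),
\end{equation}
and
\begin{equation}\label{eq:phi}
\dot\varphi_k=\Big(c_k+\sum_{j=1}^n\rho_ju_j^{\OL}\Big)\varphi_k-e^{-rt},\qquad\varphi_k(T)=0 .
\end{equation}
The closed-loop rule of \cite{FH} and its one-sided version are
\[
u_k^*(t,x)=\tfrac12\rho_kQ_k\varphi_k(t)e^{rt}(1-x_k),\qquad
\hat u_k(t,x)=\max\{u_k^*(t,x),\,u_k^{\OL}(t)\}.
\]
The Nash inequality (2.10) of \cite{FH} is
\begin{equation}\label{eq:nash}
\Pi_k(u_1^*,\dots,u_n^*)\ge\Pi_k(u_1^*,\dots,u_{k-1}^*,u_k,u_{k+1}^*,\dots,u_n^*)
\end{equation}
for all $k$ and all admissible $u_k$. Its right side has two readings. With \emph{fixed} competitors, each $u_j^*$ is the function of time produced when nobody deviates. With \emph{reacting} competitors, each rule $u_j^*$ is evaluated along the trajectory produced by the deviation. The second is the usual meaning of a closed-loop equilibrium.

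\begin{theorem}\label{thm:main}
Let $x_k^*,\varphi_k$, $k=1,\dots,n$, solve \eqref{eq:x}--\eqref{eq:phi}. Then the efforts $u_k^{\OL}$ are admissible. Moreover, if $u$ is an admissible profile with $u_j\ge u_j^{\OL}$ for all $j\ne k$, then
\begin{equation}\label{eq:gap}
\Pi_k(u^{\OL})-\Pi_k(u)\ge\int_0^T\big(u_k-u_k^{\OL}\big)^2e^{-rt}\,dt .
\end{equation}
Consequently:
\begin{enumerate}
\item[(a)] the efforts $u_k^{\OL}$ form an open-loop Nash equilibrium;
\item[(b)] the rules $u_k^*$ satisfy \eqref{eq:nash} with fixed competitors;
\item[(c)] the rules $\hat u_k$ form a closed-loop Nash equilibrium, with reacting competitors, from the initial state $x^0$.
\end{enumerate}
\end{theorem}

The calculation involves only one state variable. Put $E(z)=e^z-1-z\ge0$.

\begin{lemma}\label{lem:id}
Let $a,b,d,h$ be integrable on $[0,T]$, let $u,\bar u$ be square integrable, and let $\rho$ be a constant. Suppose that $y,\bar y>0$ and $p$ satisfy
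\begin{gather*}
\dot{\bar y}=a-(b+\rho\bar u)\bar y,\qquad
\dot y=a+d-(b+\rho u)y,\qquad y(0)=\bar y(0),\\
\dot p=(b+\rho\bar u)p-h,\qquad p(T)=0,\qquad \rho p\bar y=2e^{-rt}\bar u .
\end{gather*}
Then, with $z=\log(y/\bar y)$,
\begin{multline}\label{eq:id}
\int_0^T\big[h(y-\bar y)+e^{-rt}(u^2-\bar u^2)\big]dt\\
=\int_0^T\big[e^{-rt}(u-\bar u)^2+h\bar yE(z)+apE(-z)+pe^{-z}d\big]dt .
\end{multline}
\end{lemma}

\begin{proof}
We have $\frac{d}{dt}(p\bar y)=ap-h\bar y$ and $\dot z=(a+d)/y-a/\bar y-\rho(u-\bar u)$. Therefore
\[
\frac{d}{dt}(p\bar yz)=apE(-z)+pe^{-z}d-h\bar yz-2e^{-rt}\bar u(u-\bar u).
\]
This has integral zero, because $z(0)=p(T)=0$. Adding it to the left integrand of \eqref{eq:id}, where $y=\bar ye^z$, gives the right integrand.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Integrating \eqref{eq:phi} backward shows that $\varphi_k>0$ on $[0,T)$. Thus $u_k^{\OL}(1-x_k^*)\ge0$, and Remark \ref{rem:pos} gives $0<x_k^*<1$. So $u_k^{\OL}>0$ on $[0,T)$.

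Fix $k$ and any admissible profile $u$, with shares $x$. The lemma applies to $\rho_k$, $u_k$ and $\bar u=u_k^{\OL}$, with
\begin{equation}\label{eq:sub}
\begin{gathered}
y=1-x_k,\qquad \bar y=1-x_k^*,\qquad p=Q_k\varphi_k,\qquad h=Q_ke^{-rt},\\
a=b=c_k+\sum_{j\ne k}\rho_ju_j^{\OL},\qquad d=x_k\sum_{j\ne k}\rho_j\big(u_j-u_j^{\OL}\big).
\end{gathered}
\end{equation}
The left side of \eqref{eq:id} is then $\Pi_k(u^{\OL})-\Pi_k(u)$. If $u_j\ge u_j^{\OL}$ for $j\ne k$, all four terms on the right are nonnegative. This proves \eqref{eq:gap}, and (a) follows.

The rules $u_k^*$ and $\hat u_k$ are Lipschitz in $x$ and equal $u_k^{\OL}$ along $x^*$. By uniqueness for \eqref{eq:x}, either family generates the efforts $u^{\OL}$ when nobody deviates. So (b) is a restatement of (a). If firm $k$ deviates against the rules $\hat u_j$, the shares exist on $[0,T]$ by Remark \ref{rem:pos}, and $\hat u_j\ge u_j^{\OL}$ along them. Hence \eqref{eq:gap} gives (c).
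\end{proof}

The rule $\hat u_k$ acts as a threat, in the spirit of the trigger strategies discussed in \cite{Dockner}. We do not claim that it is subgame perfect.

\subsection{Analysis of Reacting Competitors}

When firm $k$ advertises less, its competitors gain customers, and the rules $u_j^*$ tell them to advertise less as well. The last term of \eqref{eq:id} turns this into a first-order gain for firm $k$.

\begin{theorem}\label{thm:false}
Take any solution of \eqref{eq:x}--\eqref{eq:phi} and any $k$. If the firms $j\ne k$ react according to $u_j^*$, then $u_k=(1-\delta)u_k^{\OL}$ violates \eqref{eq:nash} for all sufficiently small $\delta>0$.
\end{theorem}

\begin{proof}
Put $g_j=\frac12\rho_j^2Q_j\varphi_je^{rt}$, so that $\rho_ju_j^*=g_j(1-x_j)$. The state equations are polynomial in $(x,\delta)$ with bounded coefficients. Hence $x=x^*+\delta\xi+O(\delta^2)$ uniformly on $[0,T]$, and all efforts are admissible for small $\delta$. Differentiating \eqref{eq:x} at $\delta=0$ gives, for $j\ne k$,
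\[
\dot\xi_j=-\Big(c_j+\rho_ju_j^{\OL}+\sum_{i=1}^n\rho_iu_i^{\OL}\Big)\xi_j
+x_j^*\sum_{i\ne j,k}g_i\xi_i+x_j^*\rho_ku_k^{\OL},\qquad\xi_j(0)=0 .
\]
The off-diagonal coefficients are nonnegative, and the forcing is positive on $[0,T)$. Removing the diagonal by integrating factors and applying Picard iteration shows that $\xi_j>0$ on $(0,T]$.

Now use \eqref{eq:id} with the substitution \eqref{eq:sub}. The first three terms on the right are $O(\delta^2)$, while $d=-\delta x_k^*\sum_{j\ne k}g_j\xi_j+O(\delta^2)$. Thus
\[
\Pi_k(u)-\Pi_k(u^{\OL})=\delta\int_0^TQ_k\varphi_kx_k^*\sum_{j\ne k}g_j\xi_j\,dt+O(\delta^2),
\]
and the integral is positive.
\end{proof}

\begin{remark}
The theorem is not vacuous. For $n=2$, $r=c_k=0$, $\rho_k=1$, $Q_k=2$ and $x_k^0=\frac12$, the boundary value problem has the solution $x_k^*=\frac12$, $\varphi_k=\tanh(T-t)$. The gap in \cite{FH} follows equation (2.27) there. An integral containing $u_k^*$ and $u_j^*$ is treated as independent of $u_k$, although these rules are evaluated along a trajectory that depends on $u_k$.
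\end{remark}

\section{The Targeted Advertising Model}\label{sec:t}

Let $n=2$ and $\{k,j\}=\{1,2\}$. Firm $k$ now directs the effort $u_k$ at its competitor's customers. It directs a second admissible effort $v_k$, with effectiveness ratio $\sigma_k>0$, at the market potential $\varepsilon=1-x_1-x_2$:
\begin{equation}\label{eq:tx}
\dot x_k=\sigma_kv_k\varepsilon+\rho_ku_kx_j-x_k(c_k+\rho_ju_j).
\end{equation}
Its profit is $\Pi_k=\int_0^T(Q_kx_k-u_k^2-v_k^2)e^{-rt}\,dt$. As in Remark \ref{rem:pos}, admissible efforts keep $x_1$ and $x_2$ positive, and they keep $\varepsilon$ positive if $\varepsilon(0)>0$.

\subsection{Nash Equilibrium}

The equilibrium conditions (3.9)--(3.12) of \cite{FH} require that no firm gain by changing $u_k$ alone or $v_k$ alone. The proposed rules are
\[
u_k^*=\tfrac12\rho_kR_ke^{rt}x_j,\qquad v_k^*=\tfrac12\sigma_kP_ke^{rt}\varepsilon,
\]
where $P_k=Q_k\varphi_{k,k}$ and $R_k=Q_k(\varphi_{k,k}-\varphi_{k,j})$ in the notation of that paper. Write $u_k^{\OL},v_k^{\OL}$ for their values along $x^*$, and put $\alpha_k=\sigma_kv_k^{\OL}$ and $\beta_k=\rho_ku_k^{\OL}$. The costate equations (3.23)--(3.26) of \cite{FH} become
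\begin{equation}\label{eq:PR}
\begin{aligned}
\dot P_k&=(c_k+\alpha_1+\alpha_2)P_k+(\beta_j-\alpha_j)R_k-Q_ke^{-rt},&P_k(T)&=0,\\
\dot R_k&=(c_j+\beta_1+\beta_2)R_k+(c_k-c_j)P_k-Q_ke^{-rt},&R_k(T)&=0 .
\end{aligned}
\end{equation}
We call \eqref{eq:PR}, together with \eqref{eq:tx} for $x^*$, the \emph{corrected} problem. The \emph{printed} problem is (3.13)--(3.15) of \cite{FH}. The two differ, because three factors in (3.14) disagree with those costate equations.

\begin{theorem}\label{thm:t}
Assume $c_1=c_2=c$ and $\varepsilon(0)>0$. Take a solution of the corrected problem whose efforts are nonnegative. With the other three efforts fixed as functions of time, firm $k$ cannot gain by changing $u_k$. It cannot gain by changing $v_k$ either, provided that
\[
h_k:=Q_ke^{-rt}+(\alpha_j-\beta_j)R_k\ge0\quad\text{on }[0,T].
\]
This condition holds for both firms if $\rho_1^2Q_1=\rho_2^2Q_2$.
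\end{theorem}

\begin{proof}
The shares $x_1^*,x_2^*,\varepsilon^*$ are positive and the efforts are nonnegative, so $P_k,R_k\ge0$. Also
\[
\dot\varepsilon=c-(c+\sigma_1v_1+\sigma_2v_2)\varepsilon .
\]
A change of $u_k$ therefore leaves $\varepsilon=\varepsilon^*$. Apply Lemma \ref{lem:id} to $\rho_k$ and $u_k$, with
\begin{gather*}
y=x_j,\qquad p=R_k,\qquad h=Q_ke^{-rt},\\
a=\alpha_j\varepsilon^*+\beta_j(1-\varepsilon^*),\qquad b=c+\beta_j,\qquad d=0 .
\end{gather*}
The left side of \eqref{eq:id} is the loss of firm $k$, and the right side is nonnegative.

Under a change of $v_k$, equations \eqref{eq:tx} and \eqref{eq:PR} give
\[
\frac{d}{dt}\big[R_k(x_j-x_j^*)\big]=(\alpha_j-\beta_j)R_k(\varepsilon-\varepsilon^*)-Q_ke^{-rt}(x_j-x_j^*),
\]
which has integral zero. The loss of firm $k$ is thus
\[
\int_0^T\big[h_k(\varepsilon-\varepsilon^*)+e^{-rt}\big(v_k^2-(v_k^{\OL})^2\big)\big]dt .
\]
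If $h_k\ge0$, this is nonnegative by the lemma applied to $\sigma_k$ and $v_k$, with $y=\varepsilon$, $p=P_k$, $h=h_k$, $a=c$, $b=c+\alpha_j$ and $d=0$.

Finally, suppose that $\frac12\rho_k^2Q_k=\kappa$ for both firms. By \eqref{eq:PR}, $\psi=e^{rt}R_k/Q_k$ does not depend on $k$. Put $s=1-\varepsilon^*$ and $\omega=(\beta_1+\beta_2)\psi=\kappa\psi^2s$. From $\dot\psi=(r+c)\psi+\omega-1$ and $\dot s\ge-cs$ we get $\dot\omega\ge2\kappa\psi s(\omega-1)$. Since $\omega(T)=0$, it follows that $\omega\le1$ on $[0,T]$. Hence $\beta_jR_k\le Q_ke^{-rt}$, and $h_k\ge0$.
\end{proof}

\subsection{Analysis of Profitable Deviations}

The first example refutes \cite[Theorem 3.2]{FH} as stated. It also shows that correcting the equations does not save the closed-loop assertion.

\begin{proposition}
Let $r=c_k=0$, $\rho_k=\sigma_k=1$, $Q_k=2$ and $x_k^0=\frac12$. The printed problem has a solution from which firm $1$ gains by changing $u_1$, against either a fixed or a reacting competitor. The corrected problem has a solution from which it gains against a reacting competitor.
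\end{proposition}

\begin{proof}
Here $\varepsilon\equiv0$ for all efforts, so $v_k^*=0$. The printed costate equations reduce to
\[
\dot\varphi_{k,k}=(\varphi_{k,k}-\varphi_{j,j})(\varphi_{j,j}-\varphi_{j,k})x_j^*-1,\qquad
\dot\varphi_{k,j}=-(\varphi_{k,k}-\varphi_{k,j})^2x_j^* .
\]
Both problems have a symmetric solution with $x_k^*=\frac12$ and $u_k^*=\psi x_j$, where
\[
\psi=\varphi_{k,k}-\varphi_{k,j}=\mu^{-1/2}\tanh\big(\mu^{1/2}(T-t)\big),\qquad\dot\psi=\mu\psi^2-1 .
\]
In the printed problem $\mu=\frac12$ and $\varphi_{k,k}=T-t$. In the corrected problem $\mu=1$, and $P_k$ is found by integration.

Let $u_1=(1-\delta)\psi/2$, and let $\xi$ be the derivative of $x_2$ with respect to $\delta$ at $\delta=0$. Then $\dot\xi=\psi/4-\theta\psi\xi$ and $\xi(0)=0$, where $\theta=1$ for a fixed competitor and $\theta=\frac32$ for a reacting one. Thus $\xi>0$ on $(0,T]$. Since $\psi\xi$ vanishes at both ends, integrating its derivative gives
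\[
\frac{d\Pi_1}{d\delta}\Big|_{\delta=0}=\int_0^T\Big(\frac{\psi^2}2-2\xi\Big)dt=2(\theta-\mu)\int_0^T\psi^2\xi\,dt .
\]
In each of the three cases claimed, $\theta>\mu$.
\end{proof}

The second example shows that some restriction is needed even for the corrected problem with fixed efforts. It uses a time-varying cancellation rate, which the model of \cite{FH} allows.

\begin{proposition}
For some positive $\rho_k,\sigma_k,Q_k$, some continuous $c_1(t)\ge0$ and $c_2=0$, the corrected problem has a solution with positive shares and nonnegative efforts from which firm $1$ gains by changing $u_1$, the other three efforts being fixed.
\end{proposition}

\begin{proof}
Take $T=3$, $r=0$, $Q_k=1$, $x_k^0=\frac13$, and at first $\sigma_1=\sigma_2=\rho_2=0$. For $A>0$ define
\begin{gather*}
\beta_1=A(1+t)(3-t),\qquad x_2^*=\tfrac13e^{-\int_0^t\beta_1},\qquad\rho_1^2=\frac{8A}{x_2^*(3)},\\
R_1=\frac{2\beta_1}{\rho_1^2x_2^*},\qquad h=\frac{(t-1)\,x_2^*(3)}{2x_2^*},\qquad P_1=\int_t^3h,\qquad c_1=\frac{1-h}{P_1}.
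\end{gather*}
Then $\dot R_1=\beta_1R_1-h$, so $P_1=R_1+\int_t^3\beta_1R_1>0$ on $[0,3)$. As $h$ is smooth and $h\le1=h(3)$, the rate $c_1$ is nonnegative and extends continuously to $t=3$. Let $x_1^*$ solve \eqref{eq:tx}, and let $P_2=R_2$ solve $\dot R_2=\beta_1R_2-1$, $R_2(3)=0$. These functions solve the corrected problem.

For any $u_1$ we have $\frac{d}{dt}[P_1(x_1+x_2)]=-x_1-hx_2$, so $\Pi_1$ is a constant minus $\int_0^3(hx_2+u_1^2)\,dt$. Fix a nonzero smooth function $z$ supported in $(0,1)$, and take $u_1=(\beta_1-\dot z)/\rho_1$. Then $x_2=x_2^*e^z$. By Lemma \ref{lem:id} with $y=x_2$, $p=R_1$ and $a=b=d=0$, the loss of firm $1$ is
\[
\rho_1^{-2}\int_0^1\big[\dot z^2-4A(1-t)E(z)\big]dt .
\]
Fix $A$ so large that this is negative and $u_1\ge0$.

Now set $\sigma_1=\sigma_2=\rho_2=\eta>0$ and integrate the corrected equations backward from the same terminal values. The solution converges in $C^1$ to the one above as $\eta\to0$. For small $\eta$, the three shares remain positive. So do $P_k$ and $R_k$ on $[0,3)$, since each has slope $-1$ at $t=3$. The strict gain from $u_1$ persists by continuity.
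\end{proof}

\section{Summary}

One identity, in the logarithm of the share that a firm does not hold, decides the nontargeted equilibrium theorem of \cite{FH}. Given a solution of the finite-horizon boundary value problem with positive initial shares:
\begin{itemize}
\item The proposed efforts form a Nash equilibrium when competitors keep to their plans.
\item The proposed closed-loop rules never form one, because a small cut in advertising is rewarded by the competitors' response.
\item Rules that follow the same formula, but never fall below the planned effort, form a closed-loop equilibrium.
\end{itemize}
For the targeted duopoly the stated theorem is false, and our positive result is partial. We leave the following questions open for the corrected problem with fixed, nonnegative efforts:
\begin{itemize}
\item Do the Nash inequalities hold for all constant cancellation rates?
\item When do they extend to simultaneous changes of $u_k$ and $v_k$?
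\end{itemize}

\end{document}
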